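\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,framed,microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\local}{\ensuremath{\mathsf{LOCAL}}}
\DeclareMathOperator{\load}{load}

\title{Distributed Stable Orientation Is Superlinear in the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For \local{} algorithms whose running time depends only on the maximum degree $\Delta$, Brandt, Keller, Rybicki, Suomela and Uitto (SPAA 2021) placed the complexity of \emph{stable orientations} between $\Omega(\Delta)$ and $O(\Delta^4)$, and left open whether it is superlinear. We prove that such algorithms need $\Omega(\Delta\log\Delta)$ rounds, even on trees. It follows that stable assignments are strictly harder than their $0$--$1$--many relaxation, which answers a question of the same authors. For the \emph{token dropping game} of height $L\ge4$, we raise the corresponding lower bound from $\Omega(L+\Delta)$ to $\Omega(L\Delta)$. If the running time may also depend on the number of nodes $n$, then for large $\Delta$ both bounds remain valid after taking the minimum with $\log_\Delta n$ for deterministic algorithms, and with $\log_\Delta\log n$ for randomized algorithms that succeed with high probability.
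\end{abstract}

\section{Introduction}

Suppose that each customer in a network has to pick an adjacent server, and wants to share that server with as few others as possible. An assignment is \emph{stable} if nobody gains by moving alone. Stable assignments can be computed in a number of communication rounds that depends on the maximum degree $\Delta$ but not on the size of the network~\cite{CHSW}. We study how large this number has to be.

The best published bounds are due to Brandt, Keller, Rybicki, Suomela and Uitto~\cite{BKRSU}. Their main result concerns \emph{stable orientations}, the case of two choices per customer: $O(\Delta^4)$ rounds suffice and $\Omega(\Delta)$ rounds are necessary. They regarded a superlinear lower bound as out of reach of the available techniques. They also pointed out that such a bound would supply an unusual example, namely a natural problem whose complexity is polynomial in $\Delta$ but not $O(\Delta)$.

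We improve the lower-bound half of this result to $\Omega(\Delta\log\Delta)$. The same method gives a lower bound of $\Omega(L\Delta)$ for the token dropping game of height $L\ge4$, on which their algorithm is built. We do not change the upper bounds. Table~\ref{tab:summary} lists the old and new bounds.

\begin{table}[t]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
Problem & Upper bound~\cite{BKRSU} & Lower bound~\cite{BKRSU} & \multicolumn{2}{l@{}}{New lower bound}\\
\midrule
Stable orientations & $O(\Delta^4)$ & $\Omega(\Delta)$ & $\Omega(\Delta\log\Delta)$ & Thm.~\ref{thm:orient}\\
Token dropping, $L\ge4$ & $O(L\Delta^2)$ & $\Omega(L+\Delta)$ & $\Omega(L\Delta)$ & Thm.~\ref{thm:token}\\
Stable assignments, $C\ge2$ & $O(CS^4)$ & $\Omega(S)$ & $\Omega(S\log S)$ & Cor.~\ref{cor:assign}\\
\bottomrule
\end{tabular}
\caption{Bounds for algorithms whose running time is independent of $n$. The degrees of customers and servers are at most $C$ and $S$. Stable assignments also have an $O(S^5)$-round algorithm~\cite{CHSW}.}
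\label{tab:summary}
\end{table}

\subsection{Stable orientations}

View the nodes of a graph as servers and its edges as customers. An edge points to the server that it uses, and we write $\load(v)$ for the indegree of $v$.

\begin{framed}
\noindent An orientation is \emph{stable} if $\load(v)\le\load(u)+1$ whenever an edge points from $u$ to $v$.
\end{framed}

\paragraph{Our result.}
For all sufficiently large $\Delta$, finding a stable orientation in trees with at most $n$ nodes and maximum degree at most $\Delta$ takes
\[
\Omega(\min\{\Delta\log\Delta,\ \log_\Delta n\})
\qquad\text{and}\qquad
\Omega(\min\{\Delta\log\Delta,\ \log_\Delta\log n\})
\]
rounds for deterministic algorithms and for randomized algorithms with error probability at most $1/n$, respectively (Theorem~\ref{thm:orient}). Taking $n=\Delta^{\lceil\Delta\log\Delta\rceil}$ shows that no deterministic algorithm runs in $o(\Delta\log\Delta+\log n/\log\log n)$ rounds.

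The logarithmic factor persists for approximate solutions. If the $+1$ in the definition is relaxed to $+\sigma$, where $1\le\sigma\le\Delta/1000$, the same bounds hold with $(\Delta/\sigma)\log(\Delta/\sigma)$ in place of $\Delta\log\Delta$.

\paragraph{New ideas.}
Two separate obstacles give linear lower bounds in~\cite{BKRSU}. Information about loads may have to travel a long distance, and the problem contains a matching problem. We show that an algorithm can be made to solve many matching problems \emph{one after another}.

Informally, say that a node has uncertainty $y$ at time $t$ if, after $t$ rounds, an adversary can still push its final load down to $a$ or up to $a+y$, for some $a$. At time $0$ the uncertainty is $\Omega(\Delta)$, and when the algorithm stops there is none. We use uncertain nodes as switches that turn the nodes of a new bipartite graph on and off. On the part that is switched on, the algorithm has to solve a matching problem with capacities about $y$, and it cannot see the switches before time $t$. We prove that $\Omega(\Delta/y)$ rounds later, the adversary can still have nodes with uncertainty $y-6$. These serve as the next switches, and the delays add up to
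\[
\sum_{i=1}^{\Theta(\Delta)}\Omega(\Delta/i)=\Omega(\Delta\log\Delta).
\]
Two difficulties have to be overcome.
\begin{itemize}
\item A lower bound for matching says that the matched \emph{edges} cannot be found quickly. We need that even a rough prediction of the \emph{loads} cannot be made quickly, although the edges may be chosen much later. This is the purpose of Lemma~\ref{lem:cover}.
\item The algorithm sees the next graph attached to a switch and may react to it. We therefore define uncertainty through a two-player game, in which the opponent controls everything on the other side of the attaching edge.
\end{itemize}

\subsection{Token dropping game}

In this game the nodes lie on levels $0,\dots,L$, edges join consecutive levels, and each node has room for one token.

\begin{framed}
\noindent A token may descend along an edge that has not been used before, provided that the lower endpoint is empty. The task is to reach a state in which no move remains.
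\end{framed}

\noindent Here our construction passes on the presence or absence of a single token. Every two additional levels cost another $\Omega(\Delta)$ rounds, so the two terms of the earlier bound $\Omega(L+\Delta)$ in fact multiply (Theorem~\ref{thm:token}). In particular, at the height $L=\Delta$ used in~\cite{BKRSU}, a running time that is independent of $n$ must be $\Omega(\Delta^2)$.

\subsection{Stable assignments and the 0--1--many relaxation}

In the $0$--$1$--many relaxation, a customer objects only if its server has load at least $2$ while an adjacent server is idle. This problem can be solved in $O(\Delta)$ rounds, and it was asked in~\cite[Section~1.4]{BKRSU} whether it is strictly easier than finding a stable assignment. Corollary~\ref{cor:assign} shows that it is.

\paragraph{Open question for future work.}
Our results establish the superlinearity predicted in~\cite{BKRSU}, but not the quadratic lower bound for stable orientations that was conjectured there. Are $\Delta\log\Delta$ and $L\Delta$ the exact orders of growth for stable orientations and token dropping?

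\subsection{Organization of the paper}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Sections~\ref{sec:game} and~\ref{sec:cover} develop the two tools. We apply them to stable orientations in Section~\ref{sec:orient} and to token dropping in Section~\ref{sec:token}. Section~\ref{sec:assign} treats stable assignments.

\section{Related work}\label{sec:related}

\subsection{Lower bounds for locally verifiable problems}

Bipartite maximal matching~\cite{HKP,BBHORS} and maximal fractional matching~\cite{GHS} are the standard examples of problems with complexity $\Theta(\Delta)$ independently of $n$. The lower bound for the former uses round elimination~\cite{BFHKLRSU,Brandt}. Brandt and Olivetti~\cite{BO} found tight bounds for variants in which a node may be matched $y$ times. Balliu, Boudier, Brandt and Olivetti~\cite{BBBO} extended these bounds, of order $\Delta/y$, to the Supported \local{} model, where the input is a subgraph of a network known in advance. Their theorem is the closest precursor of Lemma~\ref{lem:cover}, and the second half of our proof of that lemma is a version of the round elimination argument for matchings.

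Games in which two players build the two sides of an edge, and the idea of playing strategies against one another around a node, come from Marks's work in Borel combinatorics~\cite{Marks}. Brandt, Chang, Greb\'ik, Grunau, Rozho\v{n} and Vidny\'anszky~\cite{BCGGRV} brought the method to the \local{} model and introduced \emph{ID graphs} to keep identifiers distinct. Section~\ref{sec:game} adapts their framework. Our open positions are analogous to the bivalent configurations of Fischer, Lynch and Paterson~\cite{FLP}. What we add is the lower bound for early predictions and its repeated use inside the game, so that the delays accumulate.

\subsection{Distributed load balancing}

Czygrinow et al.~\cite{CHSW} introduced distributed algorithms for stable assignments as a way to approximate optimal semi-matchings. Balliu, Brandt, Kuhn and Olivetti~\cite{BBKO} use a relaxed token dropping game, and orientations with slack, for edge coloring. Feuilloley, Hirvonen and Suomela~\cite{FHS} study locally optimal load balancing in which any amount of load may cross an edge. Assadi, Bernstein and Langley~\cite{ABL} approximate global objectives in time polylogarithmic in $n$. Our lower bounds concern stability at every edge and do not apply to such approximations.

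\section{Preliminaries}\label{sec:model}

We work in the \local{} model~\cite{Linial}, with synchronous rounds and no limit on message size. An algorithm receives parameters $n$ and $\Delta$. It must be correct on every tree with at most $n$ nodes, maximum degree at most $\Delta$, and distinct identifiers from $\{1,\dots,n\}$.\footnote{If the algorithm is promised the exact number of nodes and the exact maximum degree, pad each tree with a separate star and isolated nodes. The lower bounds then hold for forests.} A randomized algorithm must be correct with probability at least $1-1/n$ on each such input.

Nodes may carry input labels from a finite set, and a problem may specify which labels can be adjacent. Labels are needed only for token dropping. A node initially knows the identifiers and labels of itself and its neighbors. Its output after $T$ deterministic rounds is therefore a function of the labeled subtree within distance $T+1$. By a lower bound of $\Omega(f)$ rounds we mean that $T+1\ge cf$ for an absolute constant $c>0$.

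The following argument of Chang, Kopelowitz and Pettie~\cite{CKP} lets us concentrate on deterministic algorithms.

\begin{lemma}\label{lem:rand}
Let $n$ be sufficiently large, let $n_0=\lfloor\sqrt{\log_2n}\rfloor$, and consider a problem with at most $2n_0+2$ input labels. A randomized $T$-round algorithm for parameters $(n,\Delta)$ yields a deterministic $T$-round algorithm for parameters $(n_0,\Delta)$.
\end{lemma}
\begin{proof}
There are at most $(2n_0+3)^{n_0}2^{\binom{n_0}{2}}<2^{n_0^2}\le n$ inputs with identifiers from $\{1,\dots,n_0\}$. By a union bound, some assignment of random strings to identifiers works for all of them.
\end{proof}

\section{The branch game}\label{sec:game}

Throughout this section we fix a correct deterministic $T$-round algorithm $\mathcal A$, and we assume that
\begin{equation}\label{eq:standing}
h=T+1,\qquad \Delta\ge10^6,\qquad n\ge\Delta^{10h}.
\end{equation}

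\subsection{The ID graph}

All inputs that we give to $\mathcal A$ will be subtrees of one graph $\Gamma$, whose vertices are the identifiers. We obtain $\Gamma$ by the deletion argument of Erd\H{o}s~\cite{Erdos}.

\begin{lemma}\label{lem:id}
There is a graph $\Gamma$ on $\{1,\dots,N\}$, where $N=100m\le n$ for an integer $m$, that has girth greater than $2h+3$ and in which any two disjoint sets of $m$ vertices are joined by more than $\Delta N$ edges.
\end{lemma}
\begin{proof}
Put $g=2h+3$, $D=10^6\Delta$ and $N=D^g\le\Delta^{4h+6}\le n$. Include each edge independently with probability $D/N$. The expected number of edges between two disjoint $m$-sets is $100\Delta N$. By the Chernoff bound, there are fewer than $50\Delta N$ with probability at most $e^{-12\Delta N}$. There are at most $3^N$ pairs of sets, so with probability above $1/2$ every pair is joined by at least $50\Delta N$ edges.

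The expected number of cycles of length at most $g$ is at most $\sum_{i=3}^gD^i/(2i)\le N/3$. With probability at least $2/3$ there are thus at most $N$ such cycles. Take a graph with both properties and delete an edge from each of these cycles.
\end{proof}

\begin{lemma}\label{lem:select}
The graph $\Gamma$ has the following properties.
\begin{enumerate}
\item For every set $W$ of $m$ vertices, fewer than $m$ vertices outside $W$ have at most $\Delta$ neighbors in $W$.
\item In every orientation of $\Gamma$, fewer than $2m$ vertices have indegree below $\Delta$.
\item Let $V_1,V_2$ be disjoint vertex sets, let $d_1,d_2\le\Delta$ be positive integers, and let each vertex of $V_1$ reserve one incident edge. Then $\Gamma$ has a bipartite subgraph $K$ with sides $V_1,V_2$ that contains no reserved edge, has degrees at most $d_i$ on $V_i$, and satisfies
\[
|E(K)|\ge\min\{d_1(|V_1|-m),\ d_2(|V_2|-m)\}.
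\]
\end{enumerate}
\end{lemma}
\begin{proof}
A counterexample to (1) or (2) gives two disjoint $m$-sets joined by at most $2\Delta m$ edges, contrary to Lemma~\ref{lem:id}. For (3), choose $K$ maximal subject to the restrictions on edges and degrees. Suppose that each side has $m$ vertices whose degrees are below their bound. Every edge of $\Gamma$ between these two sets is in $K$ or is reserved, so there are at most $(\Delta+1)m$ such edges, again a contradiction. Hence on one side all but at most $m$ vertices attain their bound.
\end{proof}

\subsection{Rules of the game}

Let $uv$ be an edge of $\Gamma$, with compatible labels given for $u$ and $v$. A \emph{branch} of $u$ at $uv$ is a tree in $\Gamma-uv$, rooted at $u$ and labeled compatibly, in which $u$ has degree at most $\Delta-1$ and every other node has degree at most $\Delta$.

The \emph{branch game} on $uv$ has two players, whom we also call $u$ and $v$. Each starts with the branch that consists of its root alone. In round $t=1,\dots,h$, each player extends its own branch by adding new leaves at depth $t$, possibly none. The pair of branches after round $t$ is a \emph{$t$-position}. A position determines all earlier positions, and the moves available to a player depend only on its own branch.

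By the girth of $\Gamma$, the two final branches are disjoint. Together with $uv$ they form a legal input. The \emph{outcome} of the game is the pair of outputs that $\mathcal A$ produces at $u$ and $v$ on this input.

\begin{definition}
Let $t\le t'\le h$. Player $u$ can \emph{force} a property of $t'$-positions from a given $t$-position if it has a strategy that guarantees the property when $u$ moves second in every round. If no position is named, we mean the initial one. A property of the outcome is regarded as a property of $h$-positions.
\end{definition}

\begin{lemma}\label{lem:det}
If $u$ cannot force a property from some position, then $v$ can force its negation from that position.
\end{lemma}
\begin{proof}
The game in which $u$ moves second is finite and has perfect information. Hence $v$ has a strategy that guarantees the negation while moving first. It can follow this strategy when moving second, by ignoring the move that $u$ has just made until the next round.
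\end{proof}

\subsection{Playing many games at once}

An \emph{assembly} consists of a subgraph $K$ of $\Gamma$ and a set of \emph{links} at each node $v$ of $K$. The links at $v$ are distinct edges $vw$ of $\Gamma$ that are not in $K$, and $v$ has at most $\Delta$ edges and links in total. The nodes of $K$ and the far ends of the links carry compatible labels. Each link $vw$ comes with a strategy for $w$ as the second player. Every link has its own copy of the game and of the player $w$, even if the same identifier occurs elsewhere in the assembly.

We play the games on all edges of $K$ and all links simultaneously. In round $t$, each node $v$ of $K$ moves on each of its edges and links $e$ as follows. It takes the branches of its opponents on all its \emph{other} edges and links, as they stood after round $t-1$, and joins their roots to $v$. The resulting tree is its new branch at $e$. The far ends of the links then reply according to their strategies.

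These moves are legal. The joined branches are disjoint and avoid both ends of $e$, because distinct non-backtracking walks from $v$ of length at most $h+1$ have distinct ends in $\Gamma$. By induction, the new branch differs from the previous one only in leaves at depth $t$.

\begin{lemma}\label{lem:local}
For each node $v$ of $K$ there is a legal input tree $G_v$ in which the edges at $v$ are exactly its edges and links in the assembly, such that on each of them the outcome of the game agrees with the outputs of $\mathcal A$ on $G_v$.
\end{lemma}
\begin{proof}
Obtain $G_v$ by joining $v$ to the final branches of all its opponents. The final position on $vw$ arises from $G_v$ by removing the nodes at distance $h+1$ from $v$ that are not on the side of $w$. These nodes are at distance greater than $h$ from both $v$ and $w$, so they do not affect the two outputs.
\end{proof}

Thus $v$ has the same output in all its games, and we may apply the constraints of the problem to $v$ and to its edges and links.

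\begin{lemma}\label{lem:delay}
Give each node $v$ of $K$ a bit $x_v$. Suppose that the strategies on the links at $v$ use no bits in rounds $1,\dots,t$, and only the bit $x_v$ afterwards. For $0\le i\le h-t$, the $(t+i)$-positions on the edges and links at $v$ depend only on the bits at distance less than $i$ from $v$ in $K$.
\end{lemma}
\begin{proof}
For $i=0$ no bit has been used. The positions at $v$ after any further round are determined by $x_v$ and by the previous positions at $v$ and at its neighbors in $K$. The claim follows by induction.
\end{proof}

\section{A lower bound for early predictions}\label{sec:cover}

This section concerns a fixed graph whose nodes can be switched on and off. Some nodes have to promise, on the basis of a small neighborhood, that they will be touched by a subgraph of low degree. The subgraph itself may be chosen on the basis of a much larger neighborhood. We show that if the promising nodes always form a vertex cover, then the graph is sparse, apart from a few exceptional nodes.

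Let $K$ be a graph and let $P\subseteq V(K)$ be a set of nodes that are permanently on. A \emph{setting} is a vector $x\in\{0,1\}^{V(K)}$ that equals $1$ on $P$. A node $v$ is \emph{active} if $x_v=1$. The distance from a node to an edge is the distance to its nearer endpoint.

\begin{lemma}\label{lem:cover}
Let $y\ge1$ and $0\le\tau<\rho$ be integers, and let $K$ have girth greater than $2\rho+1$. Suppose that sets $F(x)\subseteq E(K)$ and $Q(x)\subseteq V(K)$ are given for every setting $x$, such that:
\begin{enumerate}[label=(\alph*)]
\item an active node meets at most $y$ edges of $F(x)$, and an inactive node meets none;
\item every node of $Q(x)$ meets an edge of $F(x)$;
\item every edge between two active nodes has an endpoint in $Q(x)$;
\item whether $e\in F(x)$ depends only on the bits at distance less than $\rho$ from $e$, and whether $v\in Q(x)$ depends only on the bits at distance at most $\tau$ from $v$.
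\end{enumerate}
Then there is a set $M$ of at most $y|P|$ nodes, each with a neighbor in $P$, such that $K-M$ has at most $y(\tau+1)|V(K)|$ edges.
\end{lemma}

\begin{proof}
For an edge $uv$ and $0\le t<\rho$, let $Z_t(u,v)$ be the set of nodes at distance $t$ from $u$ and $t+1$ from $v$. To \emph{reset} a set of nodes is to give them any bits, possibly the old ones, keeping the nodes of $P$ active.

We will define, backwards in $t$, statements about an edge \emph{at time $t$} that depend only on the bits at distance less than $t$ from the edge. We use the following observation repeatedly. Fix a node $v$. By the girth assumption, the sets $Z_t(u,v)$ for the different neighbors $u$ of $v$ are disjoint, and a reset of $Z_t(u,v)$ affects no time-$(t+1)$ statement about another edge at $v$. It also leaves the bits within distance $t$ of $v$ unchanged. Hence such resets, chosen separately for the edges at $v$, can be \emph{combined}.

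\medskip\noindent\emph{Holding edges.}
At time $\rho$, both endpoints \emph{hold} an edge if it is in $F(x)$, and neither holds it otherwise. For $t<\rho$, node $u$ holds $uv$ at time $t$ if for every reset of $Z_t(v,u)$ there is a reset of $Z_t(u,v)$ after which $u$ holds $uv$ at time $t+1$. We claim that for all $t\le\rho$, all settings $x$ and all nodes $v$:
\begin{enumerate}[label=(H\arabic*)]
\item At most $y\cdot x_v$ edges at $v$ are held by their other endpoint at time $t$.
\item If $v$ holds no edge at time $t$, then there is a setting $x'$, equal to $x$ within distance $t$ of $v$, such that $v$ meets no edge of $F(x')$.
\end{enumerate}
Both are immediate for $t=\rho$. Let $t<\rho$. For each neighbor $u$ that holds $uv$, leave $Z_t(v,u)$ unchanged and reset $Z_t(u,v)$ so that $u$ holds $uv$ at time $t+1$. Combining these resets reduces (H1) to time $t+1$.

If $v$ does not hold $uv$ at time $t$, then some reset of $Z_t(u,v)$ ensures that $v$ does not hold it at time $t+1$. Call this a \emph{denying} reset. Combining denying resets on all edges at $v$ reduces (H2) to time $t+1$.

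\medskip\noindent\emph{Charging edges.}
At time $\tau+1$, node $v$ is \emph{charged} for an incident edge if $v$ is inactive or $v\in Q(x)$. For $t\le\tau$, node $v$ is charged for $uv$ at time $t$ if for every reset of $Z_t(v,u)$ there is a reset of $Z_t(u,v)$ after which one of the following is true at time $t+1$:
\[
(\alpha)\quad u\text{ holds }uv;
\qquad\qquad
(\beta)\quad v\text{ is charged for }uv\text{ and does not hold it}.
\]
We claim that for all $t\le\tau+1$ and all settings:
\begin{enumerate}[label=(C\arabic*)]
\item Every edge is charged to at least one endpoint at time $t$.
\item An active node that holds no edge at time $t$ is charged for at most $y(\tau+1-t)$ edges at time $t$.
\end{enumerate}
For $t=\tau+1$, claim (C1) follows from (c). If $v$ is as in (C2), take $x'$ from (H2). Then $v\notin Q(x')$ by (b), and $v\notin Q(x)$ by (d). So $v$ is not charged at all.

Now let $t\le\tau$, and assume both claims for $t+1$. Suppose that neither endpoint is charged for $uv$ at time $t$. The failure at $v$ is witnessed by a reset of $Z_t(v,u)$, and the failure at $u$ by a reset of $Z_t(u,v)$. Apply both. Since $(\alpha)$ fails for both endpoints, neither holds the edge at time $t+1$. Since $(\beta)$ also fails for both, neither is charged at time $t+1$. This contradiction proves (C1).

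For (C2), let $v$ be active and hold no edge at time $t$. Keep the bits within distance $t$ of $v$ fixed. Divide the edges $uv$ charged to $v$ into those for which a reset of $Z_t(u,v)$ achieves $(\alpha)$, and the rest. By combining resets and applying (H1), we see that the first group has at most $y$ edges. On each edge of the second group choose a reset that achieves $(\beta)$, and on all other edges at $v$ choose a denying reset. In the combined setting, $v$ is active, holds no edge at time $t+1$, and is charged for the whole second group. That group therefore has at most $y(\tau-t)$ edges, and (C2) follows.

\medskip\noindent\emph{Time zero.}
At time $0$, holding and charging do not depend on the setting. Let $M$ be the set of nodes that hold an edge. If $u$ holds $uv$, then $v\in P$, because otherwise a setting with $x_v=0$ would violate (H1). So every node of $M$ has a neighbor in $P$, and $|M|\le y|P|$ by (H1). Finally, apply (C1) and (C2) with all nodes active. Every edge of $K-M$ is charged to a node outside $M$, and each such node is charged at most $y(\tau+1)$ times.
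\end{proof}

\section{Superlinear lower bound for stable orientations}\label{sec:orient}

For an integer $\sigma\ge1$, call an orientation \emph{$\sigma$-stable} if $\load(v)\le\load(u)+\sigma$ whenever an edge points from $u$ to $v$. Stable orientations are the case $\sigma=1$. Each node outputs the directions of all its edges, so its output determines its load.

\begin{theorem}\label{thm:orient}
Let $\Delta\ge10^6$ and $1\le\sigma\le\Delta/1000$. Finding a $\sigma$-stable orientation in trees with at most $n$ nodes and maximum degree at most $\Delta$ requires
\[
\Omega\Bigl(\min\Bigl\{\frac\Delta\sigma\log\frac\Delta\sigma,\ \log_\Delta n\Bigr\}\Bigr)
\]
rounds in the deterministic \local{} model. For randomized algorithms with error probability at most $1/n$, the same holds with $\log_\Delta\log n$ in place of $\log_\Delta n$.
\end{theorem}

\subsection{An overview of the proof}

Fix a deterministic algorithm that satisfies~\eqref{eq:standing}, and put $d=\lfloor\Delta/6\rfloor$. The next definition makes the notion of uncertainty precise.

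\begin{definition}
Let $a<b$ be integers. A position of the game on an edge at $w$ is \emph{$(a,b)$-open} for $w$ if, from this position, $w$ can force $\load(w)\le a$ and can also force $\load(w)\ge b$. A vertex $w$ of $\Gamma$ is \emph{$(t,a,b)$-live} if on every incident edge it can force the $t$-position to be $(a,b)$-open for $w$.
\end{definition}

We first show that most vertices are live at time $0$ with a wide gap $b-a$. We then show that narrowing the gap by $6\sigma$ buys $\Omega(\Delta/(b-a))$ rounds. An $h$-position is never open, since it has a single outcome, so the rounds gained in this way must add up to less than $h$.

\subsection{Forcing high loads}

Call a vertex $w$ of $\Gamma$ an \emph{anchor} if it can force $\load(w)\ge\Delta-1$ on every incident edge. The existence of anchors is a game version of the lower bound for sinkless orientations~\cite{BFHKLRSU,BCGGRV}.

\begin{lemma}\label{lem:anchor}
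At least $98m$ vertices are anchors. Every anchor is $(0,a,b)$-live for all $1\le a<b\le\Delta-1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:det}, on each edge of $\Gamma$ some endpoint can force the edge to point to the other endpoint. Orient $\Gamma$ accordingly. By Lemma~\ref{lem:select}(2), at least $98m$ vertices have indegree at least $\Delta$.

Let $w$ be such a vertex and let $wv$ be any edge at $w$. Choose $\Delta-1$ incoming edges other than $wv$, with strategies that force them to point to $w$. Player $w$ simulates these strategies and moves on $wv$ as it would in an assembly with the single node $w$ and these $\Delta$ links. Whatever $v$ plays, Lemma~\ref{lem:local} gives $\load(w)\ge\Delta-1$. So $w$ is an anchor.

Any player $w$ can force $\load(w)\le1$ by never extending its branch. This proves the second claim.
\end{proof}

\subsection{Postponing the decision}

\begin{lemma}\label{lem:step}
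Let $a,b$ be integers with $2d\le a<b\le3d$, and suppose that $y=b-a$ exceeds $6\sigma$. Let $t\ge0$ and $\tau$ be integers with $1\le\tau\le d/(10y)$ and $t+\tau\le h$. If at least $N/2$ vertices are $(t,a,b)$-live, then at least $N/2$ vertices are $(t+\tau,\,a+3\sigma,\,b-3\sigma)$-live.
\end{lemma}

\begin{proof}
Call a vertex \emph{predictable} if it is not $(t+\tau,a+3\sigma,b-3\sigma)$-live, and suppose that more than $N/2=50m$ vertices are predictable. We build an assembly that contradicts Lemma~\ref{lem:cover}.

\medskip\noindent\emph{Predictions.}
Let $s$ be predictable. By Lemma~\ref{lem:det}, there is an edge $e_s$ at $s$ on which the opponent can force a $(t+\tau)$-position that is not $(a+3\sigma,b-3\sigma)$-open for $s$. By the same lemma, from each such position the opponent can force at least one of the outcomes
\[
\text{\emph{not high}: }\ \load(s)<b-3\sigma,
\qquad\qquad
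\text{\emph{not low}: }\ \load(s)>a+3\sigma.
\]
For each such position, fix one that it can force and call it the \emph{prediction}. Joining the strategies for the two periods gives a \emph{predicting strategy} on $e_s$. Under this strategy, the prediction is a function of the $(t+\tau)$-position, and it always comes true.

\medskip\noindent\emph{The graph $K$.}
Choose disjoint sets $W$ and $W'$ of $m$ vertices each, where $W$ consists of $(t,a,b)$-live vertices and $W'$ consists of anchors. By Lemma~\ref{lem:select}(1), all but at most $4m$ vertices lie outside $W\cup W'$ and have more than $\Delta$ neighbors in each of the two sets. Among these, choose $2m$ predictable vertices as \emph{senders} and $2m$ further vertices as \emph{receivers}. Let each sender $s$ reserve $e_s$. Lemma~\ref{lem:select}(3) gives a bipartite graph $K$ between senders and receivers with maximum degree at most $d$ and
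\begin{equation}\label{eq:dense}
|E(K)|\ge dm=\frac d4\,|V(K)|.
\end{equation}

\noindent\emph{The links.}
Let $x\in\{0,1\}^{V(K)}$ be a setting, with $P=\emptyset$. We attach three kinds of links. The links themselves are chosen once, independently of $x$.
\begin{itemize}
\item Each sender $s$ has the link $e_s$, on which the far end plays the predicting strategy.
\item Each node of $K$ has $d$ \emph{control links} to vertices $w\in W$. In the first $t$ rounds, $w$ forces an $(a,b)$-open position, without using $x$. It then forces $\load(w)\ge b$ if the node is an active sender or an inactive receiver, and $\load(w)\le a$ otherwise.
\item Each sender $s$ has $b-2\sigma-1-d-\deg_K(s)$ \emph{anchor links} to $W'$, and each receiver has $a+2\sigma$ of them. On these, the far end forces its own load to be at least $\Delta-1$.
\end{itemize}
The number of anchor links of a sender is nonnegative because $b>2d+6\sigma$. Counting links, a sender has degree exactly $b-2\sigma$, and a receiver has degree at most $2d+a+2\sigma<5d-4\sigma$. Both are below $\Delta-1-\sigma$. In particular, each node has enough neighbors in $W$ and $W'$ for its links to be distinct.

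\medskip\noindent\emph{The loads.}
Play the assembly. By Lemma~\ref{lem:local}, every edge and link satisfies the $\sigma$-stability condition. Let $F(x)$ be the set of edges of $K$ that point to their receiver, and let $f(v)$ be the number of such edges at $v$.

The bound on the degrees implies that all anchor links point to their end in $K$. Hence every sender $s$ and every receiver $r$ satisfy
\begin{equation}\label{eq:all}
\load(s)\le b-2\sigma-f(s),\qquad \load(r)\ge a+2\sigma+f(r).
\end{equation}
By~\eqref{eq:all} and stability, all control links of an active sender point to the sender, and all control links of an active receiver point away from the receiver. Allowing for either direction of $e_s$, we get
\begin{equation}\label{eq:active}
\load(s)\ge b-2\sigma-1-f(s),\qquad \load(r)=a+2\sigma+f(r)
\qquad\text{for active $s$, $r$.}
\end{equation}
For inactive nodes we have
\begin{equation}\label{eq:inactive}
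\load(s)\le a+\sigma,\qquad \load(r)\ge b-\sigma
\qquad\text{for inactive $s$, $r$.}
\end{equation}
Indeed, if some control link points to $s$, the first bound follows from stability. Otherwise $\load(s)\le b-d\le a$. Likewise, if some control link points away from $r$, the second bound follows from stability. Otherwise $\load(r)\ge a+d\ge b$.

\medskip\noindent\emph{Applying Lemma~\ref{lem:cover}.}
Let $Q(x)$ consist of the active senders with prediction \emph{not high}, together with the active receivers that have a neighbor in $K$ with prediction \emph{not low}. We check the four conditions with $\rho=h+1$. Note that $\tau<\rho$ and that $K$ has girth greater than $2\rho+1$.

(a) If $sr\in F(x)$, then~\eqref{eq:all} and stability give
\[
a+2\sigma+f(r)\le\load(r)\le\load(s)+\sigma\le b-\sigma-f(s).
\]
So $f(s)+f(r)\le y$. As $f(s),f(r)\ge1$, we also get $\load(s)>a+\sigma$ and $\load(r)<b-\sigma$. By~\eqref{eq:inactive}, both $s$ and $r$ are active.

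(b) A sender $s\in Q(x)$ has $\load(s)<b-3\sigma\le b-2\sigma-1$, so $f(s)\ge1$ by~\eqref{eq:active}. Now let $r\in Q(x)$ be a receiver, and let $s$ be a neighbor with prediction \emph{not low}. If $f(r)=0$, then the edge $sr$ points to $s$, while $\load(s)>a+3\sigma=\load(r)+\sigma$. This violates stability.

(c) If both ends of an edge $sr$ are active, then one prediction for $s$ puts $s$ in $Q(x)$, and the other puts $r$ in $Q(x)$.

(d) By Lemma~\ref{lem:delay}, the direction of an edge depends only on bits at distance less than $h$ from it, and the prediction for $s$ depends only on bits at distance less than $\tau$ from $s$. Hence whether $v\in Q(x)$ depends only on bits within distance $\tau$ of $v$.

Since $P$ is empty, Lemma~\ref{lem:cover} yields
\[
|E(K)|\le y(\tau+1)|V(K)|\le2y\tau\,|V(K)|\le\frac d5\,|V(K)|,
\]
which contradicts~\eqref{eq:dense}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orient}]
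Consider a deterministic $T$-round algorithm and put $h=T+1$. If $n<\Delta^{10h}$, then $h>\frac1{10}\log_\Delta n$ and we are done. Otherwise~\eqref{eq:standing} holds. Define
\[
k=\Bigl\lfloor\frac d{70\sigma}\Bigr\rfloor\ge2,
\qquad
\tau_i=\Bigl\lfloor\frac d{70\sigma i}\Bigr\rfloor\ge\frac d{140\sigma i}
\quad(1\le i\le k).
\]
By Lemma~\ref{lem:anchor}, at least $N/2$ vertices are $(0,\,2d,\,2d+6\sigma k+1)$-live. We apply Lemma~\ref{lem:step} for $i=k,k-1,\dots,1$. In step $i$ the gap is $y=6\sigma i+1\le7\sigma i$, so the lemma lets us advance the time by any $\tau\in\{1,\dots,\tau_i\}$ that does not take it beyond $h$.

Suppose that $h\le\sum_i\tau_i$. Then, stopping early and shortening the last step if necessary, we find that at least $N/2$ vertices are $(h,a,b)$-live for some $a<b$. By Lemma~\ref{lem:id}, one of them has an incident edge, so an open $h$-position exists. This is impossible. Therefore
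\[
h>\sum_{i=1}^k\tau_i\ge\frac d{140\sigma}\ln(k+1)
=\Omega\Bigl(\frac\Delta\sigma\log\frac\Delta\sigma\Bigr).
\]
The randomized bound follows from Lemma~\ref{lem:rand}.
\end{proof}

\section{A product lower bound for token dropping}\label{sec:token}

The label of a node now consists of its level in $\{0,\dots,L\}$ and a bit that says whether it starts with a token. Adjacent nodes lie on consecutive levels; the upper one is a \emph{parent} and the lower one a \emph{child}. The output of a node determines which of its edges are used and whether it ends with a token. We need only two properties of a solution as defined in~\cite{BKRSU}.
\begin{itemize}
\item \emph{Conservation.} At every node, the initial number of tokens plus the number of used edges to parents equals the final number of tokens plus the number of used edges to children. The final number is $0$ or $1$.
\item \emph{Maximality.} If a node ends with a token and one of its children ends empty, then the edge between them is used.
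\end{itemize}

\begin{theorem}\label{thm:token}
Let $\Delta\ge10^6$ and $L\ge4$. Solving the token dropping game with levels $0,\dots,L$ in trees with at most $n$ nodes and maximum degree at most $\Delta$ requires $\Omega(\min\{L\Delta,\log_\Delta n\})$ rounds deterministically, and $\Omega(\min\{L\Delta,\log_\Delta\log n\})$ rounds with error probability at most $1/n$. This holds even if the nodes know $L$ and their own levels.
\end{theorem}

Fix a deterministic algorithm that satisfies~\eqref{eq:standing}. For $j\ge0$ with $2j+2\le L$, consider the branch game on an edge $wv$, where $w$ is on level $2j+1$, $v$ is on level $2j+2$, and both start with a token. Say that $w$ is \emph{blocked} in the outcome if $wv$ is unused and $w$ ends with a token. Otherwise $w$ is \emph{drained}. A position is \emph{open} if, from it, $w$ can force each of these two outcomes. A vertex $w$ is \emph{$(t,j)$-live} if, with these labels, it can force an open $t$-position on every incident edge.

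\begin{lemma}\label{lem:tokenbase}
At least $N/2$ vertices are $(0,0)$-live.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:select}(2), at least $N/2$ vertices $w$ have two or more neighbors in $\Gamma$. If $w$ never extends its branch, it has no child and is blocked by conservation. Suppose instead that $w$ adds one empty child $z$ on level $0$ and nothing else. If $w$ were blocked, conservation would imply that $wz$ is unused and that $z$ ends empty, contrary to maximality. So $w$ is drained.
\end{proof}

\begin{lemma}\label{lem:tokenstep}
Let $2j+4\le L$, and let $t\ge0$ and $\tau$ be integers with $1\le\tau\le\Delta/100$ and $t+\tau\le h$. If at least $N/2$ vertices are $(t,j)$-live, then at least $N/2$ vertices are $(t+\tau,j+1)$-live.
\end{lemma}
\begin{proof}
Suppose that more than $N/2$ vertices are not $(t+\tau,j+1)$-live, and call them predictable. As in Lemma~\ref{lem:step}, two applications of Lemma~\ref{lem:det} give each predictable $s$ an edge $e_s$ and a predicting strategy for its opponent. The prediction, \emph{blocked} or \emph{drained}, is a function of the $(t+\tau)$-position and always comes true.

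Let $W$ be a set of $m$ vertices that are $(t,j)$-live. By Lemma~\ref{lem:select}(1), all but at most $2m$ vertices lie outside $W$ and have more than $\Delta$ neighbors in $W$. Among these, choose $2m$ predictable senders and $9m$ further vertices as receivers. Put $d=8\lfloor(\Delta-1)/8\rfloor$. Lemma~\ref{lem:select}(3) gives a bipartite graph $K$ that avoids the edges $e_s$, has sender degrees at most $d$ and receiver degrees at most $d/8$, and has at least $dm$ edges.

Place the senders on level $2j+3$ and the receivers on level $2j+2$, all with tokens. Let $P$ be the set of senders, and let $x$ be a setting. Each sender $s$ has the single link $e_s$, which leads to level $2j+4$ and carries the predicting strategy. Each receiver has a single link to some $w\in W$ on level $2j+1$. This player first forces an open $t$-position. It then forces that it is drained if the receiver is active, and blocked if the receiver is inactive.

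Play the assembly. Let $F(x)$ be the set of used edges of $K$, and let $f(v)$ count those at $v$. Lemma~\ref{lem:local} lets us apply conservation and maximality.
\begin{itemize}
\item The link of an inactive receiver $r$ is unused, so $f(r)=0$ by conservation.
\item The link $rw$ of an active receiver is used. Otherwise $r$ would end with a token and the drained node $w$ would end empty, contrary to maximality. Hence $f(r)\le1$, with equality exactly when $r$ ends with a token.
\item A sender $s$ has one parent, so $f(s)\le2$. If $s$ is drained, then $f(s)\ge1$ by conservation.
\item If a sender $s$ is blocked and $r$ is an active neighbor, then by maximality $sr$ is used or $r$ ends with a token. In both cases $f(r)=1$.
\end{itemize}
Let $Q(x)$ consist of the senders predicted to be drained, together with the active receivers that have a neighbor in $K$ predicted to be blocked. The facts above give conditions (a) and (b) of Lemma~\ref{lem:cover} with $y=2$. Condition (c) holds by the definition of $Q(x)$, and (d) holds with $\rho=h+1$ by Lemma~\ref{lem:delay}.

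The set $M$ from that lemma consists of at most $4m$ receivers, which meet at most $dm/2$ edges. Consequently
\[
dm/2\le|E(K-M)|\le2(\tau+1)\cdot11m,
\]
so $\tau+1\ge d/44\ge(\Delta-8)/44$. This contradicts $\tau+1\le\Delta/50$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:token}]
As before, we may assume~\eqref{eq:standing}. Starting from Lemma~\ref{lem:tokenbase}, there are enough levels to apply Lemma~\ref{lem:tokenstep} up to $\lfloor L/2\rfloor-1$ times. No $h$-position is open, so these steps cannot reach time $h$. Thus
\[
h>(\lfloor L/2\rfloor-1)\,\lfloor\Delta/100\rfloor=\Omega(L\Delta).
\]
For randomized algorithms, restrict the levels to $0,\dots,\min\{L,n_0\}$ and apply Lemma~\ref{lem:rand}. The restriction does not change the value of $\min\{L\Delta,\log_\Delta n_0\}$.
\end{proof}

\section{Stable assignments}\label{sec:assign}

The network is now a bipartite graph of customers and servers. An assignment is stable if the load of each customer's server exceeds the load of any other adjacent server by at most $1$.

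\begin{corollary}\label{cor:assign}
A \local{} algorithm for stable assignments whose running time is independent of $n$ needs $\Omega(S\log S)$ rounds when server degrees are at most $S$, even on trees in which every customer has degree $2$. In particular, for such algorithms on networks of maximum degree at most $\Delta$, the $0$--$1$--many relaxation is asymptotically strictly easier than the stable assignment problem.
\end{corollary}
\begin{proof}
Given a tree of maximum degree at most $S$, regard its nodes as servers and subdivide each edge by a customer. The identifier of the customer encodes the identifiers of the two endpoints, and the endpoint with the smaller identifier simulates it. A $T$-round algorithm for stable assignments then finds a stable orientation of the original tree in $T+O(1)$ rounds. Theorem~\ref{thm:orient}, with $\sigma=1$ and $n$ sufficiently large, gives $T=\Omega(S\log S)$.

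On the other hand, the $0$--$1$--many problem has a deterministic $O(C)$-round algorithm when customer degrees are at most $C$~\cite[Section~7.3]{BKRSU}. It can therefore be solved in $O(\Delta)$ rounds.
\end{proof}

\end{document}
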